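# Top-K Is Optimal: Row-Skipping Backpropagation with Subquadratic Side Information in Wide Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

CE-LoRA accelerates LoRA's backward pass by using only some rows of each frozen matrix and compensating with a stored low-rank correction. Its convergence guarantee assumes a relative squared gradient error of at most $1-\delta$. This paper determines the best $\delta$ that any scheme of this kind can achieve in mean square. We consider gated residual networks, including ReLU networks, with Gaussian weights, an independent Gaussian output gradient, fixed depth $L$ and width $n\to\infty$. A scheme may read whole rows adaptively, in any order, and may use $o(n^2)$ bits of arbitrary side information about all layers. The optimum is an explicit product over layers, and top-$K$ selection attains it without any stored correction. With unit gates and no skip connections, a constant $\delta$ permits skipping only a $\Theta(L^{-1/3})$ fraction of the rows, or $\Theta(L^{-1})$ when the indices are stale. For one Gaussian layer and a general i.i.d. gradient with finite moments, side information can help, but one stored vector is asymptotically as good as any $o(n^2)$ bits.

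## 1 Introduction

Low-Rank Adaptation (LoRA) [1] avoids computing gradients of the frozen weights, but it still multiplies by those weights in the backward pass. CE-LoRA [2] reduces this cost by keeping only the rows with the highest importance scores. To limit the resulting error, it stores a second, frozen pair of low-rank factors, called Double-LoRA, and it lets the sparsity vary across layers.

The analysis in [2] assumes that these choices yield a relative squared gradient error of at most $1-\delta$, and its iteration bound grows as $\delta^{-5/2}$. The assumption is supported by experiments, but $\delta$ is not related to the number of rows used. There is also much room for redesign. One could store something better than a truncated SVD, share that storage across layers, or choose the rows of all layers jointly. This suggests a question:

> *With a given budget of rows and a small amount of extra memory, how accurate can a backpropagated gradient be?*

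We answer it exactly for Gaussian networks of fixed depth and growing width $n$, with an independent Gaussian output gradient and $o(n^2)$ bits of extra memory. If a fraction $p_\ell$ of the rows of layer $\ell$ is read, the least relative mean squared error tends to $1-\delta^\star$, where

$$\delta^\star=\prod_{\ell=1}^L\bigl(1-\beta_\ell^2\,\psi_\ell(1-p_\ell)\bigr).$$

Here $\beta_\ell$ is the weight of the residual branch, and $\psi_\ell(q)$ is the share of squared importance score held by the least important fraction $q$ of the rows.

The lower bound is the difficult direction. The gradient has only $n$ coordinates, far fewer than the number of stored bits, and the rows that are read may help decode those bits. Indeed, side information is useful for some gradient distributions. If $g\in\{\pm1\}^n$ and the sum of the rows of $W$ is stored, then $W^\top g$ can be recovered from at most half of the rows.

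Our proof shows that this example captures all that side information can do: it lets a scheme recentre the gradient before dropping rows. Around the right centre, the dropped rows act as fresh Gaussian noise. The centre comes from a list of only $e^{o(n)}$ vectors, which is too short to help with a Gaussian gradient.

We make three contributions.

- **An exact limit.** We prove the formula above against all adaptive row-reading schemes with $o(n^2)$ bits of side information. We also find the exact optimum for stale indices (Theorem 4.3).
- **Consequences for CE-LoRA.** On these networks, the formula bounds the constant $\delta$ of [2] for one-token gradients of an adapter below the frozen layers. It also gives sharp laws in the depth (Corollaries 4.4 and 4.5).
- **The value of side information.** For one Gaussian layer and any i.i.d. gradient with finite moments, we find the optimal error and approach it with a single stored vector (Theorem 4.6).

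## 2 Preliminaries

### 2.1 Backward Pass of CE-LoRA

We number the layers in the order of the backward pass. Starting from the output gradient $h_0=g\in\mathbb R^n$, exact backpropagation computes

$$h_\ell=J_\ell h_{\ell-1},\qquad J_\ell=\alpha_\ell I+\beta_\ell W_\ell^\top D_\ell,\qquad \ell=1,\dots,L.$$

The matrices $W_\ell\in\mathbb R^{n\times n}$ are frozen, the gates $D_\ell$ are diagonal, and the constants satisfy $\alpha_\ell^2+\beta_\ell^2=1$. Write $\mathbf W=(W_1,\dots,W_L)$.

Let $P_S$ be the coordinate projection onto $S\subseteq[n]$. CE-LoRA selects a set $S$ of rows and replaces $W^\top x$ by

$$(W-\mathbf B_0\mathbf A_0)^\top P_Sx+(\mathbf B_0\mathbf A_0)^\top x=W^\top P_Sx+(\mathbf B_0\mathbf A_0)^\top P_{S^c}x,$$

where $\mathbf B_0\mathbf A_0$ is a rank-$r_0$ approximation of $W$. Besides the selected rows, it uses only these factors and the row norms that enter its scores. In fixed precision they occupy $O((r_0+1)n)$ bits.

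### 2.2 Lorenz Function

For a real random variable $X$ with $\mathbb EX^2<\infty$, let $Q$ be the quantile function of $X^2$ and put

$$\psi_X(q)=\int_0^qQ(u)\,du,\qquad 0\le q\le1.$$

This function is continuous, convex and nondecreasing. With $\rho_\lambda(r)=(\lambda-r^2)_+$, convex duality gives

$$\mathbb E\rho_\lambda(X)=\max_{0\le q\le1}\,[\lambda q-\psi_X(q)],\qquad \psi_X(q)=\sup_{\lambda\ge0}\,[\lambda q-\mathbb E\rho_\lambda(X)].\tag{1}$$

Throughout, $Z$ is an independent standard normal variable with density $\varphi$. We write

$$\Phi(p):=1-\psi_Z(1-p)=p+2\tau\varphi(\tau),\qquad\text{where }\mathbb P(|Z|>\tau)=p.$$

## 3 Row-Reading Schemes

### 3.1 Side Information

A *scheme* consists, for each $n$, of a *routine* and a *helper*. The routine holds $g$ and private randomness $\omega$, independent of $(g,\mathbf W)$. The helper knows $\mathbf W$. The routine may interleave two actions in any adaptive order.

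1. It may read any row of any layer, exactly.
2. It may exchange bits with the helper. Each of the helper's bits is a function of $\mathbf W$ and the conversation so far. The conversation also determines who speaks next and when it ends.

The routine sends $o(n)$ bits in total and the helper sends $o(n^2)$. Finally, the routine outputs an estimate $y$ of $h_L$. All maps are measurable, and computation is free. Let $S_\ell$ be the set of rows read in layer $\ell$, and let $U_\ell$ be its complement.

If only the helper speaks, this is arbitrary preprocessing into $o(n^2)$ bits. It covers Double-LoRA of any rank $o(n)$, together with the gates and the token's forward activations in fixed precision.

### 3.2 Oblivious Selection

A scheme is *oblivious* if its row sets carry little information about the current gradient:

$$I(g;S_1,\dots,S_L\mid\mathbf W)=o(n).$$

CE-LoRA is oblivious at the steps where it reuses old indices. Once the past data are fixed, those indices are functions of $\mathbf W$.

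### 3.3 Algorithm

The following rule stores no correction. With token scores, it is the top-$K$ backpropagation of [3].

> **Algorithm 1: Top-$K$ backward pass**
>
> **Input:** $g$ and fractions $p_1,\dots,p_L$. Set $\hat h_0=g$.
>
> **For** $\ell=1,\dots,L$:
> 1. Set $x=D_\ell\hat h_{\ell-1}$.
> 2. Let $S_\ell$ hold the $\lfloor p_\ell n\rfloor$ indices with the largest $|x_j|$ (*token scores*), or with the largest $|(D_\ell)_{jj}|$ (*gate scores*). Break ties by index.
> 3. Set $\hat h_\ell=\alpha_\ell\hat h_{\ell-1}+\beta_\ell W_\ell^\top P_{S_\ell}x$.
>
> **Output:** $y=\hat h_L$.

With gate scores, Algorithm 1 is oblivious.

## 4 Error Analysis

The depth $L$ and the constants $\alpha_\ell,\beta_\ell$ are fixed, and $n\to\infty$. We work under two assumptions.

**Assumption 4.1 (Gaussian Network).** The entries of $W_1,\dots,W_L$ are independent $N(0,1/n)$ variables, and $g\sim N(0,I_n)$ is independent of them.

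**Assumption 4.2 (Gates).** Each $D_\ell$ is a function of $\mathbf W$ with diagonal entries in a fixed finite set. Their empirical law converges in probability to the law of a variable $\mathsf d_\ell$ with $\mathbb E\mathsf d_\ell^2=1$.

Since the gates may depend on the weights, this includes the actual gates of a network with blocks $x\mapsto\alpha_\ell x+\sqrt2\,\beta_\ell\,\mathrm{ReLU}(W_\ell x)$ at a fixed nonzero input. For $\mathbf p\in[0,1]^L$, define

$$\delta^\star(\mathbf p)=\prod_{\ell=1}^L\bigl(1-\beta_\ell^2\psi_{\mathsf d_\ell Z}(1-p_\ell)\bigr),\qquad \delta^{\rm ob}(\mathbf p)=\prod_{\ell=1}^L\bigl(1-\beta_\ell^2\psi_{\mathsf d_\ell}(1-p_\ell)\bigr).$$

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold.*

*(a) Every scheme satisfies*

$$\frac1n\mathbb E\|y-h_L\|^2\ \ge\ 1-\mathbb E\,\delta^\star\Bigl(\frac{|S_1|}n,\dots,\frac{|S_L|}n\Bigr)-o(1).$$

*(b) Every oblivious scheme satisfies the same bound with $\delta^{\rm ob}$ in place of $\delta^\star$.*

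*(c) For fixed $\mathbf p\in(0,1]^L$, the error $\frac1n\mathbb E\|y-h_L\|^2$ of Algorithm 1 tends to $1-\delta^\star(\mathbf p)$ with token scores, and to $1-\delta^{\rm ob}(\mathbf p)$ with gate scores.*

These are relative errors, because $\mathbb E\|h_L\|^2=n+o(n)$. The sizes $|S_\ell|$ may be random, so the theorem also covers schemes that divide their budget among the layers adaptively.

Now place a LoRA adapter $x\mapsto x+\mathbf B\mathbf Ax$ at the input of the network, with $\mathbf B=0$ and fixed $\mathbf A,x$ such that $\mathbf Ax\ne0$. Let $G$ be its gradient on this token.

**Corollary 4.4.** *Under Assumptions 4.1 and 4.2, suppose a scheme reads at most $p_\ell n$ rows of layer $\ell$ and outputs $\hat G$. If $\|\hat G-G\|^2\le(1-\delta)\|G\|^2$ holds as in [2, Assumption 4.4], or merely after taking expectations, then $\delta\le\delta^\star(\mathbf p)+o(1)$. For an oblivious scheme, $\delta\le\delta^{\rm ob}(\mathbf p)+o(1)$.*

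**Corollary 4.5.** *Under Assumption 4.1, let $D_\ell=I$ and $p_\ell=p\in(0,1)$. Take $n\to\infty$ first and then $L\to\infty$.*

1. *If $\beta_\ell=1$, then $\delta^\star=\Phi(p)^L$ and $\delta^{\rm ob}=p^L$. No other division of $pLn$ row reads does better. For a fixed target $\delta\in(0,1)$, the largest fractions of rows that can be skipped are, respectively,*
$$(1+o(1))\Bigl(\frac{6\ln(1/\delta)}{\pi L}\Bigr)^{1/3}\qquad\text{and}\qquad(1+o(1))\frac{\ln(1/\delta)}L.$$
2. *If the $\beta_\ell^2$ are $\frac12,\frac13,\dots,\frac1{L+1}$ in some order, then $\delta^\star=\Theta(L^{\Phi(p)-1})$ and $\delta^{\rm ob}=\Theta(L^{p-1})$.*
3. *If $\beta_\ell^2=1/L$, then $\delta^\star\to e^{\Phi(p)-1}$ and $\delta^{\rm ob}\to e^{p-1}$.*

For one layer, we can drop the assumption that the gradient is Gaussian. Let $\bar\psi_X$ be the greatest convex minorant on $[0,1]$ of $q\mapsto\inf_{c\in\mathbb R}\psi_{X-c}(q)$.

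**Theorem 4.6.** *Let $h_1=W^\top g$, where $W$ has independent $N(0,1/n)$ entries. Let $g$ be independent of $W$, with i.i.d. coordinates distributed as a variable $X$ whose moments are all finite. Fix $p\in(0,1)$. Every scheme that reads at most $pn$ rows satisfies*

$$\tfrac1n\mathbb E\|y-h_1\|^2\ge\bar\psi_X(1-p)-o(1).$$

*For every $\varepsilon>0$, limiting error at most $\bar\psi_X(1-p)+\varepsilon$ is achieved by storing one vector $W^\top v$ in $O(n\log n)$ bits, for a deterministic $v$.*

Without side information, the unread rows remain independent Gaussians, so the optimum is $\psi_X(1-p)$. For random signs and $p=1/2$, one stored vector therefore lowers the error from $1/2$ to $0$.

**Sharpness of the memory bound.** The bound $o(n^2)$ cannot be relaxed to $\varepsilon n^2$ for any fixed $\varepsilon\in(0,1)$. For $h_1=W^\top g$, store the signs of the first $\varepsilon n$ rows. In Algorithm 1 with token scores, use $\sqrt{2/(\pi n)}\operatorname{sign}(w_i)$ in place of each unread row $w_i$ among them. This multiplies the limiting error by $1-2\varepsilon/\pi$.

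Appendix A contains all proofs.

## 5 Numerical Illustration

Table 1 evaluates the formulas at the four sparsity levels of the latency study in [2]. The entries are theoretical limits for Gaussian weights, not measurements on trained models.

**Table 1.** Optimal $\delta$ for $L=32$ and unit gates.

| Network | Selection | $p=1/2$ | $p=1/4$ | $p=1/8$ | $p=1/16$ |
|---|---|---|---|---|---|
| $\beta_\ell^2=1$ | any | $0.094$ | $3\cdot10^{-5}$ | $3\cdot10^{-10}$ | $2\cdot10^{-16}$ |
| $\beta_\ell^2=1$ | oblivious | $2^{-32}$ | $2^{-64}$ | $2^{-96}$ | $2^{-128}$ |
| $\beta_\ell^2=1/32$ | any | $0.93$ | $0.76$ | $0.61$ | $0.51$ |
| $\beta_\ell^2=1/32$ | oblivious | $0.60$ | $0.47$ | $0.41$ | $0.39$ |

In this model, skip connections make aggressive sparsity viable. Choosing rows for each token gives a large further gain, which subquadratic side information cannot replace.

## 6 Related Works

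**Approximate Backpropagation.** Row sampling for matrix products was analysed in [4], and top-$K$ backpropagation was proposed in [3]. Liu et al. [5] compute the error of magnitude thresholding for one layer with Gaussian weights and inputs, which corresponds to the one-layer case of our upper bound. Bakong et al. [6] find minimum-variance unbiased sketches at a single node and describe how their variance propagates. Their optimality statements concern local sketching operators. Theorem 4.3 concerns the whole backward pass and allows biased, nonlinear and preprocessed estimators. Recentring before sparsification appears as mode-centering in [7], and the resulting objective is that of least trimmed squares [8]. Theorem 4.6 supplies a matching lower bound.

**Lower Bounds with Preprocessing.** Chakraborty, Kamma and Larsen [9] prove $tr=\tilde\Omega(n^3)$ for exact Boolean and $\mathbb F_2$ matrix-vector products with $t$ entry probes and $r$ extra bits, where $n\le r\le n^2/4$. Entry probes are more flexible than row reads, but this bound forces reading a constant fraction of the matrix only when $r=O(n)$. Garg et al. [10] prove $\Omega(n^2/r)$ probe bounds for approximating entries of matrix powers. Presampling [11] loses a factor proportional to the advice length times the number of queries, which is too large when there are only $Ln$ rows. Our helper follows the asymmetric communication model of [12]. We know of no earlier result that determines the exact error of row-skipping backpropagation with arbitrary subquadratic side information, even for one layer.

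**Proof Techniques.** Lemma A.1 is an energy-minimisation argument in the style of weak regularity [13]. Lemma A.2 adapts random conditioning [14, 15], with a small set serving as a fingerprint as in [16]. Lemma A.5 uses Stein's method [17], and Lemma A.6 uses an elementary case of Cramér's decomposition theorem. The conclusion resembles the optimality of message passing among first-order methods [18], although a scheme here sees a constant fraction of each matrix.

## 7 Conclusion

For wide Gaussian networks of fixed depth with an independent Gaussian output gradient, we found the exact accuracy limit of row-skipping backpropagation with $o(n^2)$ bits of side information. Top-$K$ selection attains it. A non-vanishing gain from Double-LoRA of rank $o(n)$ must therefore come from structure absent from this model, such as dominant singular directions or off-centre gradients. Our results concern gradient error rather than training loss, and they give no rate in $n$. Finite-width bounds and the trade-off at $\Theta(n^2)$ bits are left open.

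## A Missing Proofs

### A.1 Conventions

We use the following standard facts; see [19]. Here $\Gamma$ is a standard Gaussian vector.

- **(F1)** If $f$ is 1-Lipschitz, then $\mathbb P(|f(\Gamma)-\mathbb Ef(\Gamma)|>t)\le2e^{-t^2/2}$. If $\mathbb P(\Gamma\in\mathcal A)\ge1/2$, then $\mathbb P(\operatorname{dist}(\Gamma,\mathcal A)>t)\le e^{-t^2/2}$.
- **(F2)** $\mathbb P(|\Gamma^\top Q\Gamma-\operatorname{tr}Q|>t)\le2\exp(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\})$.
- **(F3)** For independent random signs $\epsilon_i$, 1-Lipschitz functions $f_i$ and a bounded set $\mathcal K$, we have $\mathbb E\sup_{x\in\mathcal K}\sum_i\epsilon_if_i(x_i)\le\mathbb E\sup_{x\in\mathcal K}\sum_i\epsilon_ix_i$.
- **(F4)** A law with mean $\mu$ has relative entropy at least $n\|\mu\|^2/2$ from $N(0,I/n)$. For laws $P,Q$ and an event $\mathcal E$, we have $P(\mathcal E)\ln(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\ln2$.

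Constants $c,C>0$ do not depend on $n$. We write $\operatorname{av}_j=\frac1n\sum_{j=1}^n$, and $o_P(1)$ for convergence to zero in probability.

With probability $1-o(1)$, all $\|W_\ell\|\le3$. The variable $\Lambda=2+\|g\|/\sqrt n+\max_\ell\|W_\ell\|$ has bounded moments of every order, and $\Lambda\le C$ with probability $1-o(1)$.

Write $x\simeq x'$ if $\mathbb E\|x-x'\|^2=o(n)$. We apply this only to vectors of norm at most $\Lambda^C\sqrt n$. By Hölder's inequality, the relation survives multiplication by a matrix of norm at most $\Lambda^C$, and changes on events of probability $o(1)$.

A random vector $x$ is *spread* if

$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E\operatorname{av}_jx_j^2\mathbf 1\{|x_j|>K\}=0.$$

Equivalently, the expectation tends to zero for every sequence $K=K_n\to\infty$. This form of uniform integrability is preserved by sums and by $\simeq$.

Let $F$ and $H$ be the bit strings sent by the routine and the helper. We may assume that $H$ includes the gates. The routine's *view* consists of $g$, $\omega$, the conversation and the rows read.

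- A quantity is *known* if it is a function of the view.
- It is *helper-computable* if it is a function of $(\mathbf W,F)$. Functions of the conversation are both known and helper-computable.
- An *extension* of a scheme continues the conversation, possibly with fresh randomness, within the budgets $o(n)$ and $o(n^2)$. It reads no further rows.

In an extension, the routine can send any integer vector of $\ell_1$-norm at most $m=o(n)$, since there are at most $2^m\binom{n+m}m=e^{o(n)}$ of them. The helper can send any polynomially bounded helper-computable vector to precision $1/n$ in $O(n\log n)$ bits.

A known vector $a$ is **regular for layer $k$** if it is spread, is supported on $U_k$, has norm at most $C\sqrt n$, and satisfies

$$\mathbb E\langle a,v\rangle=o(n)$$

for every $v\in[-1,1]^n$ that is helper-computable in some extension. Regularity persists under extensions and along subsequences of $n$.

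### A.2 Unread Rows Act as Gaussian Noise

Fix a layer $k$. Write $W=W_k$ and $U=U_k$, and let $w_i$ be the rows of $W$. We begin by finding the right centre.

**Lemma A.1.** *Let $x$ be known, with $\|x\|\le C\sqrt n$. Along a subsequence, there are an extension and a function $v\in[-n,n]^n$ of its conversation such that $a=P_U(x-v)$ is regular.*

*Proof.* Consider extensions in which the routine adds at most $n/m$ bits and the helper adds at most $n^2/m$. Let $e_n(m)$ be the infimum of $\frac1n\mathbb E\|P_U(x-v)\|^2$ over these extensions and over functions $v$ of their conversations. It is bounded and nondecreasing in $m$.

Pass to a subsequence on which $e_n(m)$ converges for every integer $m\ge1$, and put $e^*=\lim_m\lim_ne_n(m)$. For every extension and every $v$, the lower limit of the error is at least $e^*$. Letting $m=m_n\to\infty$ slowly gives an extension and a $v$ whose error tends to $e^*$.

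Clip $v$ to $[-n,n]^n$. Then replace it by zero whenever $\|P_U(x-v)\|>\|x\|$, which the routine announces with one bit. Neither change increases the error, and now $\|a\|\le C\sqrt n$.

Let $v'$ be helper-computable in a further extension, with $\|v'\|\le C\sqrt n$. The helper can send it with negligible rounding error. So $v+\theta v'$ is a competitor for each fixed real $\theta$, and

$$\liminf_n\tfrac1n\mathbb E\bigl[-2\theta\langle a,v'\rangle+\theta^2\|P_Uv'\|^2\bigr]\ge0.$$

Letting $\theta\to0$ from both sides gives $\mathbb E\langle a,v'\rangle=o(n)$.

It remains to show that $a$ is spread. Let $K_n\to\infty$. Take $v'_i$ to be the integer nearest to $a_i$ if $|a_i|>K_n$, and zero otherwise. Then $\|v'\|\le2\|a\|$ and $\|v'\|_1\le2\|a\|^2/K_n=o(n)$, so the routine can send $v'$. Hence

$$\mathbb E\sum_ia_i^2\mathbf 1\{|a_i|>K_n\}\le2\,\mathbb E\langle a,v'\rangle=o(n).\qquad∎$$

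The posterior mean of an unread row depends on the whole set $U$, which is too long to send to the helper. The next lemma replaces $U$ by a small subset. Let $\mathbf W_{-A}$ denote all weights of all layers except the rows of $W$ indexed by $A$.

**Lemma A.2.** *There are numbers $\gamma=\gamma_n\to0$, an extension, a known set $A\subseteq U$ with $|A|\le\gamma n$, and a helper-computable matrix $\Sigma$ with rows $\Sigma_i$ such that, for $V=U\setminus A$,*

$$\mathbb E[w_i\mid\text{view},\mathbf W_{-(A\cup\{i\})}]=\Sigma_i\ \text{ on }\{i\in V\},\qquad\mathbb E\sum_{i\in V}\|\Sigma_i\|^2\le2\gamma n.\tag{2}$$

*Proof.* The triple $(F,H,U)$ takes at most $e^R$ values, where $1\le R=o(n^2)$. Put $\gamma=\sqrt R/n$. Let $H_f=H_f(\mathbf W)$ be the helper's string when the routine's string is $f$. For a fixed triple,

$$\{F=f,\ H=m,\ U=U_0\}=\{H_f=m\}\cap\mathcal E.$$

Here $\mathcal E$ is the event that the routine, when fed the replies $m$, sends $f$ and leaves exactly the rows $U_0$ of $W$ unread. Both $\mathcal E$ and the resulting view are determined by $(g,\omega,\mathbf W_{-U_0})$.

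Therefore, given the view and $\mathbf W_{-U}$, the unread rows have their Gaussian law conditioned on $\{H_f=m\}$. The relative entropy of this law from the Gaussian is $\ln(1/\pi)$, where $\pi$ is $\mathbb P(H_f=m\mid\mathbf W_{-U_0})$ evaluated at the realised triple. Moreover,

$$\mathbb E\frac1\pi\le\sum_{f,m,U_0}\mathbb E\frac{\mathbf 1\{H_f=m\}}{\mathbb P(H_f=m\mid\mathbf W_{-U_0})}\le e^R.$$

Jensen's inequality gives $\mathbb E\ln(1/\pi)\le R$.

For deterministic $f,A,i$, define $\mu(f,A,i)=\mathbb E[w_i\mid\mathbf W_{-(A\cup\{i\})},H_f]$, a function of $\mathbf W$. Let the routine order $U$ uniformly at random as $i_1,i_2,\dots$, and put $A_j=\{i_1,\dots,i_j\}$. Expose the unread rows in reverse order. The chain rule for relative entropy and (F4) give

$$\mathbb E\sum_{j\le|U|}\|\mu(F,A_{j-1},i_j)\|^2\le2R/n=2\gamma^2n.$$

So some deterministic $j\le\lceil\gamma n\rceil$ satisfies

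$$\mathbb E\bigl[\mathbf 1\{j\le|U|\}\,\|\mu(F,A_{j-1},i_j)\|^2\bigr]\le2\gamma.$$

The routine sends $A=A_{\min(j-1,|U|)}$, and we set $\Sigma_i=\mu(F,A,i)$, with $F$ the original string. The description of the posterior above proves the identity in (2). Given the weights, the original view and $A$, the index $i_j$ is uniform on $V$ whenever $V\ne\emptyset$. Since $|V|\le n$, the inequality in (2) follows. ∎

Let $\operatorname{clip}_\kappa$ truncate each coordinate to $[-\kappa,\kappa]$.

**Lemma A.3.** *In the setting of Lemma A.2, let $a$ be regular and supported on $V$. For fixed $\kappa$ and $C$,*

$$\mathbb E\sup_{\|u\|\le C\sqrt n}|\langle a,\operatorname{clip}_\kappa(\Sigma u)\rangle|=o(n).$$

*Proof.* The set $\mathcal K=\{\operatorname{clip}_\kappa(\Sigma u):\|u\|\le C\sqrt n\}$ is compact, symmetric and helper-computable. Put $\theta=\gamma^{1/4}$.

The routine rounds each $\theta a_i$ to a neighbouring integer $\tilde a_i$, independently and without bias. Then $\mathbb E\|\tilde a\|_1=\theta\,\mathbb E\|a\|_1\le C\theta n$. It sends $\tilde a$ if $\|\tilde a\|_1\le\sqrt\theta\,n$, and zero otherwise. The second case has probability $o(1)$ and contributes $o(n)$ below.

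Let $v\in\mathcal K$ maximise the inner product with the vector sent, and put $\zeta=\tilde a/\theta-a$. Then

$$\mathbb E\sup_{v'\in\mathcal K}|\langle a,v'\rangle|\le\mathbb E\langle a,v\rangle+2\,\mathbb E\sup_{v'\in\mathcal K}\langle\zeta,v'\rangle+o(n).$$

The first term is $o(n)$ by regularity. Given everything except the rounding, the $\zeta_i$ are independent, centred, bounded by $1/\theta$, and zero outside $V$. Symmetrisation, (F3) and (2) yield

$$\mathbb E\sup_{v'\in\mathcal K}\langle\zeta,v'\rangle\le\frac2\theta\,\mathbb E\sup_{\|u\|\le C\sqrt n}\sum_{i\in V}\epsilon_i\langle\Sigma_i,u\rangle\le\frac{2C\sqrt n}\theta\sqrt{2\gamma n}=o(n).\qquad∎$$

For $0\le k\le\ell\le L$, put $T_{k,\ell}=J_\ell\cdots J_{k+1}$, with $T_{\ell,\ell}=I$. The next lemma concerns the network alone.

**Lemma A.4.** *Let $T=T_{k,\ell}$ and, if $k\ge1$, let $M=W_kT^\top$. Each of the following has expectation $o(n)$:*

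$$\sum_j\bigl|\|T^\top e_j\|^2-1\bigr|,\qquad\sum_{i,j}|M_{ij}|^3,\qquad\max_{x,x'\in[-1,1]^n}\Bigl|\sum_{i,j}x_ix'_j\bigl(M_{ij}^2-\tfrac1n\bigr)\Bigr|.\tag{3}$$

*Proof.* Each quantity is at most $n\Lambda^C$, so it suffices to prove that it is $o(n)$ in probability. Choose $\eta_n\to0$ such that, with probability $1-o(1)$, every gate satisfies $|\frac1n\operatorname{tr}D^2-1|\le\eta_n$.

First fix deterministic gates with this property. All estimates will be uniform over them. For a unit vector $x$ independent of $W_m$, we have $W_mx\sim N(0,I/n)$. So for fixed $\varepsilon>0$, the vector $J_m^\top x=\alpha_mx+\beta_mD_mW_mx$ has norm within $\varepsilon$ of 1, except with probability $e^{-cn}$. Iterating over the layers and taking a union bound over $j$ handles the first quantity.

Now condition on $T$, with $\|T\|\le C$. The rows of $M$ are independent $N(0,TT^\top/n)$ vectors, so the second quantity has mean $O(\sqrt n)$.

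The maximum in the third is attained at sign vectors. For fixed signs, $\sum x_ix'_jM_{ij}^2$ is a Gaussian quadratic form with operator norm $O(1/n)$ and Frobenius norm $O(1)$. Its mean differs from $\sum x_ix'_j/n$ by at most the first quantity. By (F2), it deviates from its mean by $n^{3/4}$ with probability at most $2e^{-cn^{3/2}}$. A union bound over the $4^n$ choices of signs finishes this case.

We now allow the gates to depend on the weights. For each fixed pattern $D$ as above, let $\mathcal A_D$ be the set of weight tuples for which all operator norms are at most 3 and all quantities in (3) are at most $\varepsilon n$. It has probability at least $1/2$ for large $n$. By (F1), the Frobenius distance from $\mathbf W$ to $\mathcal A_D$ exceeds $n^{1/4}$ with probability at most $e^{-n^{3/2}/2}$.

There are only $e^{O(n)}$ patterns. So with probability $1-o(1)$, all $\|W_m\|\le3$ and some $\tilde{\mathbf W}\in\mathcal A_D$ is within distance $n^{1/4}$ of $\mathbf W$, where $D$ is the actual pattern. Form $\tilde T,\tilde M$ from $\tilde{\mathbf W}$ and the same $D$. Then $\|M-\tilde M\|_F=O(n^{1/4})$, and Cauchy–Schwarz gives

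$$\sum_{i,j}|M_{ij}^2-\tilde M_{ij}^2|=O(n^{3/4}).$$

The same holds for $T$. All entries are $O(1)$, so each quantity in (3) is at most $\varepsilon n+O(n^{3/4})$. ∎

**Lemma A.5.** *Let $a$ be regular for layer $k$, let $\ell\ge k$, and put $z=T_{k,\ell}W_k^\top a$ and $\sigma^2=\|a\|^2/n$. Then $z$ is spread. Moreover, let $\xi\in\mathbb C^n$ have uniformly bounded entries and be determined by the view and the layers other than $k$. For each real $t$,*

$$\mathbb E\operatorname{av}_j\xi_j\bigl(e^{\mathrm itz_j}-e^{-t^2\sigma^2/2}\bigr)\to0.\tag{4}$$

*Proof.* We first prove that, for every $\phi\in C^2$ with bounded first and second derivatives,

$$\mathbb E\operatorname{av}_j\xi_j\bigl(z_j\phi(z_j)-\sigma^2\phi'(z_j)\bigr)\to0.\tag{5}$$

By linearity we may take $\xi$ and $\phi$ real.

*Step 1: truncation.* Apply Lemma A.2. Choose $K=K_n\to\infty$ so slowly that $K^2\gamma\to0$ and $K^3$ times each expectation in Lemma A.4 is $o(n)$. Set to zero the coordinates of $a$ that lie in $A$ or exceed $K$ in magnitude. Since $a$ is spread, the new vector is $\simeq a$. It is still regular, and the left side of (5) changes by $o(1)$. So we may assume that $a$ is supported on $V$ and that $\|a\|_\infty\le K$.

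*Step 2: leaving out one row.* Write $T=T_{k,\ell}$ and $M=WT^\top$, so that $z_j=\sum_ia_iM_{ij}$. Define

$$z^{(i)}=z-a_iTw_i,\qquad u^{(i)}=T^\top\bigl(\xi_j\phi(z_j^{(i)})\bigr)_j,\qquad u=T^\top\bigl(\xi_j\phi(z_j)\bigr)_j.$$

Then $\|u\|\le\Lambda^C\sqrt n$ and $\|u-u^{(i)}\|\le\Lambda^C|a_i|$. Taylor's formula gives $\phi(z_j)=\phi(z_j^{(i)})+a_iM_{ij}\phi'(z_j)+O(a_i^2M_{ij}^2)$. Hence

$$\sum_j\xi_jz_j\phi(z_j)=\sum_{i\in V}a_i\langle w_i,u^{(i)}\rangle+\sum_{i,j}a_i^2M_{ij}^2\xi_j\phi'(z_j)+O\Bigl(K^3\sum_{i,j}|M_{ij}|^3\Bigr).$$

By Lemma A.4, the last two terms add up to $\sigma^2\sum_j\xi_j\phi'(z_j)$, with an error that is $o(n)$ in $L^1$. It remains to show that the first term has mean $o(n)$.

*Step 3: the first term.* For $i\in V$, both $a_i$ and $u^{(i)}$ are determined by the view and $\mathbf W_{-(A\cup\{i\})}$. This uses that $a$ vanishes on $A$ and that the gates are known. By (2), the first term has mean $\mathbb E\sum_{i\in V}a_ic_i$, where $c_i=\langle\Sigma_i,u^{(i)}\rangle$. Conditional Jensen gives

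$$\mathbb E\sum_{i\in V}c_i^2\le\mathbb E\sum_{i\in V}\langle w_i,u^{(i)}\rangle^2\le2\,\mathbb E\|Wu\|^2+\mathbb E\Lambda^C\|a\|^2=O(n).$$

For fixed $\kappa$,

$$|a_i|\,|c_i-\operatorname{clip}_\kappa(c_i)|\le\kappa^{-1/2}c_i^2+|a_ic_i|\,\mathbf 1\{|a_i|>\sqrt\kappa\}.$$

Since $a$ is spread, clipping the $c_i$ changes the mean by at most $\varepsilon(\kappa)n+o(n)$, where $\varepsilon(\kappa)\to0$ as $\kappa\to\infty$. Replacing $\operatorname{clip}_\kappa(c_i)$ by $\operatorname{clip}_\kappa(\langle\Sigma_i,u\rangle)$ changes it by at most

$$\mathbb E\,\Lambda^C\sum_{i\in V}a_i^2\|\Sigma_i\|=O(K\sqrt\gamma\,n)=o(n).$$

What remains is $\mathbb E\langle a,\operatorname{clip}_\kappa(\Sigma u)\rangle$. This is $o(n)$ by Lemma A.3, because $\|u\|\le C\sqrt n$ with probability $1-o(1)$ and the inner product is always $O(\kappa n)$. Letting $\kappa\to\infty$ proves (5).

*Step 4: consequences.* Put

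$$f_n(r)=\mathbb E\operatorname{av}_j\xi_j\exp\bigl(\mathrm irz_j+(r^2-t^2)\sigma^2/2\bigr).$$

The variable $\sigma^2$ is known and bounded. Applying (5) with $\phi(x)=e^{\mathrm irx}$ and coefficients $\xi_je^{(r^2-t^2)\sigma^2/2}$ shows that $f_n'(r)\to0$ for every $r$. These derivatives are uniformly bounded for $|r|\le|t|$. Thus $f_n(t)-f_n(0)\to0$, which is (4).

Finally, for fixed $\kappa$, take $\xi_j=1$ and $\phi(x)=x\chi(x/\kappa)$. Here $\chi$ is smooth, takes values in $[0,1]$, vanishes on $[-\frac12,\frac12]$, and equals 1 outside $[-1,1]$. By (5) and Markov's inequality,

$$\limsup_n\mathbb E\operatorname{av}_jz_j^2\mathbf 1\{|z_j|>\kappa\}\le C\limsup_n\operatorname{av}_j\mathbb P(|z_j|>\kappa/2)\le C/\kappa^2.$$

So $z$ is spread. ∎

### A.3 Propagation Through the Layers

The true gradient is Gaussian, and by Lemma A.5 so is its unknown part. The next lemma deduces that the known part is Gaussian too. In particular, a scheme cannot make that part sparse in order to save rows in the next layer.

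**Lemma A.6.** *Let $0\le\ell\le L$. Let $\hat h_0,\dots,\hat h_\ell$ be known vectors of norm at most $C\sqrt n$, and let $a_k$ be regular for layer $k$. Suppose that*

$$\hat h_0\simeq g,\qquad\hat h_k\simeq J_k\hat h_{k-1}-\beta_kW_k^\top a_k\quad(1\le k\le\ell).\tag{6}$$

*Put $s_\ell=\bigl(1-\sum_{k\le\ell}\beta_k^2\|a_k\|^2/n\bigr)_+$. Let $\xi\in\mathbb C^n$ be known, with uniformly bounded entries, and fix $t\in\mathbb R$.*

*(i) We have $\mathbb E\operatorname{av}_j\xi_j\bigl(e^{\mathrm it(h_{\ell,j}-\hat h_{\ell,j})}-e^{-t^2(1-s_\ell)/2}\bigr)\to0$.*

*(ii) Suppose also that $\xi$ is a function of $(\mathbf W,Y)$, where $Y$ is discrete and $I(g;Y\mid\mathbf W)=o(n)$. Then $\operatorname{av}_j\xi_j\bigl(e^{\mathrm it\hat h_{\ell,j}}-e^{-t^2s_\ell/2}\bigr)\to0$ in probability.*

*(iii) Both $\hat h_\ell$ and $h_\ell-\hat h_\ell$ are spread.*

*Proof.* Write $\sigma_k^2=\|a_k\|^2/n$. We first prove (i) and (ii) with the known, bounded number $s=1-\sum_k\beta_k^2\sigma_k^2$ in place of $s_\ell$.

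Put $x_k=T_{k,\ell}\hat h_k$ and $z_k=T_{k,\ell}W_k^\top a_k$. By (6),

$$x_0\simeq h_\ell,\qquad x_{k-1}\simeq x_k+\beta_kz_k,\qquad x_\ell=\hat h_\ell.$$

Define

$$Q_k=\mathbb E\operatorname{av}_j\xi_j\exp\Bigl(\mathrm it(x_{k,j}-\hat h_{\ell,j})-\tfrac{t^2}2\sum_{m\le k}\beta_m^2\sigma_m^2\Bigr).$$

The vector $x_k$ is determined by the view and the layers other than $k$. So (4), at frequency $\beta_kt$, gives $Q_{k-1}=Q_k+o(1)$. Comparing $Q_0$ with $Q_\ell$ proves (i).

The vector $h_\ell-\hat h_\ell\simeq\sum_k\beta_kz_k$ is spread by Lemma A.5. So is $h_\ell$, whose coordinates have bounded fourth moments. This proves (iii).

For (ii), we claim that

$$\operatorname{av}_j\xi_j\bigl(e^{\mathrm ith_{\ell,j}}-e^{-t^2/2}\bigr)=o_P(1).\tag{7}$$

Fix weights of norm at most 3, and fix $\xi$. The function $g\mapsto\operatorname{av}_j\xi_je^{\mathrm it(T_{0,\ell}g)_j}$ is $O(n^{-1/2})$-Lipschitz, and its Gaussian mean is $\operatorname{av}_j\xi_j\exp(-t^2\|T_{0,\ell}^\top e_j\|^2/2)$. If $g$ were independent of $(\mathbf W,Y)$, a fixed deviation from this mean would have probability at most $4e^{-cn}$, by (F1). The true joint law has relative entropy $I(g;Y\mid\mathbf W)=o(n)$ from that product law. By (F4), the deviation has probability $o(1)$. Lemma A.4 now gives (7).

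Let $\Delta=\operatorname{av}_j\xi_j(e^{\mathrm it\hat h_{\ell,j}}-e^{-t^2s/2})$, which is known and bounded. Apply (i) with the coefficients $\bar\Delta\,e^{t^2(1-s)/2}\xi_je^{\mathrm it\hat h_{\ell,j}}$, and then apply (7):

$$\mathbb E\,\bar\Delta\operatorname{av}_j\xi_je^{\mathrm it\hat h_{\ell,j}}=\mathbb E\,\bar\Delta\,e^{t^2(1-s)/2}\operatorname{av}_j\xi_je^{\mathrm ith_{\ell,j}}+o(1)=\mathbb E\,\bar\Delta\,e^{-t^2s/2}\operatorname{av}_j\xi_j+o(1).$$

Thus $\mathbb E|\Delta|^2\to0$, which proves (ii).

Taking $\xi_j=1$ and $t=1$ shows that $e^{-s/2}\le1+o_P(1)$. Hence $s_\ell-s=o_P(1)$, and both statements also hold with $s_\ell$. ∎

### A.4 Proof of Theorem 4.3

The function $\rho_\lambda$ is continuous, and its Fourier transform is bounded and $O(t^{-2})$, hence integrable. By Fourier inversion and dominated convergence, parts (i) and (ii) of Lemma A.6 therefore extend from exponentials to translates of $\rho_\lambda$. Also, $\rho_\lambda$ is a mixture of indicators of centred intervals, so

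$$\mathbb E\rho_\lambda(\sigma Z-c)\le\mathbb E\rho_\lambda(\sigma Z)\qquad\text{for all real }\sigma,c.\tag{8}$$

**Lower bounds.** Suppose that (a) or (b) fails by a fixed margin along a subsequence. We derive a contradiction along a further subsequence.

*Step 1: constructing the known part.* Put $\hat h_0=g\,\mathbf 1\{\|g\|\le2\sqrt n\}$. Given $\hat h_{\ell-1}$, apply Lemma A.1 in layer $\ell$ to $x=D_\ell\hat h_{\ell-1}$. This gives an extension, a centre $v$ and a regular vector $a_\ell=P_{U_\ell}(x-v)$. We have

$$J_\ell\hat h_{\ell-1}-\beta_\ell W_\ell^\top a_\ell=\alpha_\ell\hat h_{\ell-1}+\beta_\ell W_\ell^\top P_{S_\ell}(x-v)+\beta_\ell W_\ell^\top v.$$

The first two terms on the right are known, and the last is helper-computable. If $\|W_\ell\|\le3$, the helper sends the last term to precision $1/n$, and we let $\hat h_\ell$ be the resulting sum. Otherwise the helper says so, and we put $\hat h_\ell=0$. The left side shows that $\|\hat h_\ell\|\le C\sqrt n$, and (6) holds. After $L$ rounds, Lemma A.6 applies at every level. The sets $S_\ell$ have not changed.

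*Step 2: the loss in one layer.* Fix $\ell$, and keep the notation $x,v$. Write $q=|U_\ell|/n$ and $s=s_{\ell-1}$. Since $r^2\ge\lambda-\rho_\lambda(r)$,

$$\frac{\|a_\ell\|^2}n\ \ge\ \frac1n\sum_{j\in U_\ell}\bigl(\lambda-\rho_\lambda(x_j-v_j)\bigr)\ \ge\ \lambda q-\operatorname{av}_j\rho_\lambda(x_j-v_j).\tag{9}$$

For each gate value $d$, apply Lemma A.6(ii) at level $\ell-1$ and frequency $td$, with

$$\xi_j=\mathbf 1\{(D_\ell)_{jj}=d\}\,e^{-\mathrm itv_j},\qquad Y=F.$$

This is allowed because $F$ has $o(n)$ bits. Fourier inversion, (8) and Assumption 4.2 give

$$\operatorname{av}_j\rho_\lambda(x_j-v_j)=\operatorname{av}_j\mathbb E_Z\rho_\lambda\bigl(\sqrt s\,(D_\ell)_{jj}Z-v_j\bigr)+o_P(1)\le\mathbb E_{\mathsf d_\ell,Z}\,\rho_\lambda(\sqrt s\,\mathsf d_\ell Z)+o_P(1).$$

By (1), the supremum of $\lambda q-\mathbb E_{\mathsf d_\ell,Z}\,\rho_\lambda(\sqrt s\,\mathsf d_\ell Z)$ over rational $\lambda\ge0$ is $s\,\psi_{\mathsf d_\ell Z}(q)$. By Dini's theorem, finitely many $\lambda$ approximate this supremum uniformly over $(q,s)\in[0,1]^2$. Therefore

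$$\|a_\ell\|^2/n\ge s\,\psi_{\mathsf d_\ell Z}(q)-o_P(1).$$

For an oblivious scheme, we may take $Y=(F,S_1,\dots,S_L)$ and include the factor $\mathbf 1\{j\in U_\ell\}$ in $\xi_j$. The first inequality in (9), together with (8), then gives

$$\frac{\|a_\ell\|^2}n\ge\frac1n\sum_{j\in U_\ell}\mathbb E_Z\min\{\lambda,\ s(D_\ell)_{jj}^2Z^2\}-o_P(1).$$

Let $\lambda\to\infty$. By Assumption 4.2, $\frac1n\sum_{j\in U_\ell}(D_\ell)_{jj}^2\ge\psi_{\mathsf d_\ell}(q)-o_P(1)$. Hence $\|a_\ell\|^2/n\ge s\,\psi_{\mathsf d_\ell}(q)-o_P(1)$.

Since $s_0=1$ and $s_\ell=(s_{\ell-1}-\beta_\ell^2\|a_\ell\|^2/n)_+$, induction gives

$$s_L\le\delta^\star(|S_1|/n,\dots,|S_L|/n)+o_P(1),\tag{10}$$

with $\delta^{\rm ob}$ in place of $\delta^\star$ for an oblivious scheme.

*Step 3: the output.* Apply Lemma A.6(i) at level $L$ with the known coefficients $\xi_j=e^{-\mathrm it(y_j-\hat h_{L,j})}$. Fourier inversion and (8) give

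$$\frac1n\mathbb E\|h_L-y\|^2\ge\lambda-\mathbb E\operatorname{av}_j\rho_\lambda(h_{L,j}-y_j)\ge\mathbb E\min\{\lambda,(1-s_L)Z^2\}-o(1).\tag{11}$$

Letting $\lambda\to\infty$ shows that the error is at least $1-\mathbb Es_L-o(1)$. With (10), this is the required contradiction. Parts (a) and (b) follow.

**Attainment.** Let $\hat h_\ell$ now be the iterates of Algorithm 1, and put $a_\ell=P_{U_\ell}D_\ell\hat h_{\ell-1}$. For the analysis, set all these vectors to zero if $\|g\|>2\sqrt n$ or some $\|W_\ell\|>3$. The helper can announce the latter event. The vectors then have norm at most $C\sqrt n$ and satisfy (6), and the error changes by $o(1)$.

Let $\bar s_\ell$ be the product of the first $\ell$ factors of $\delta^\star(\mathbf p)$, or of $\delta^{\rm ob}(\mathbf p)$ for gate scores. It is positive because every $p_\ell>0$. We prove by induction that $a_\ell$ is regular and that $s_\ell\to\bar s_\ell$ in probability.

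Assume this below layer $\ell$. Let $\xi$ have bounded entries and be helper-computable in some extension. Let $f$ be continuous apart from finitely many jumps, with $|f(r)|\le C(1+r^2)$. Then

$$\operatorname{av}_j\xi_j\Bigl(f(\hat h_{\ell-1,j})-\mathbb Ef\bigl(\sqrt{\bar s_{\ell-1}}\,Z\bigr)\Bigr)\to0\quad\text{in }L^1.\tag{12}$$

Indeed, the helper can send $\xi$, so Lemma A.6(ii) gives (12) for smooth compactly supported $f$. Approximation extends it to the stated class. The jumps are harmless because the Gaussian has no atoms, and the tails are controlled by Lemma A.6(iii).

By Lemma A.6(iii), $a_\ell$ is also spread. We check the remaining properties for each rule.

*Gate scores.* The set $U_\ell$ is helper-computable. Taking $f(r)=r$ in (12) proves the orthogonality required for regularity. Taking $f(r)=r^2$ gives $\|a_\ell\|^2/n\to\bar s_{\ell-1}\psi_{\mathsf d_\ell}(1-p_\ell)$.

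*Token scores.* By (12), the empirical law of $x=D_\ell\hat h_{\ell-1}$ converges to the law of $X=\sqrt{\bar s_{\ell-1}}\,\mathsf d_\ell Z$. The distribution function of $|X|$ is continuous and strictly increasing on $[0,\infty)$, although it may be positive at zero. So the selection threshold converges in probability to

$$\tau=\inf\{r\ge0:\mathbb P(|X|\le r)\ge1-p_\ell\}.$$

Hence $a_\ell\simeq(\chi(x_j))_j$, where $\chi(r)=r\mathbf 1\{|r|\le\tau\}$. Since $\chi$ is odd, applying (12) to each gate value proves the required orthogonality. Applying it to $\chi^2$ gives

$$\|a_\ell\|^2/n\to\mathbb E\chi(X)^2=\bar s_{\ell-1}\psi_{\mathsf d_\ell Z}(1-p_\ell).$$

This completes the induction. By Lemma A.6(i), a uniformly random coordinate of $h_L-\hat h_L$ converges in law to $N(0,1-\bar s_L)$. By Lemma A.6(iii), its second moment converges too. This proves (c). ∎

### A.5 Proofs of the Corollaries

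*Proof of Corollary 4.4.* The gradient with respect to $\mathbf A$ is zero, and the gradient with respect to $\mathbf B$ is $h_L(\mathbf Ax)^\top$. Put $y=\hat G_{\mathbf B}\mathbf Ax/\|\mathbf Ax\|^2$. Then

$$\mathbb E\|y-h_L\|^2\le\frac{\mathbb E\|\hat G-G\|^2}{\|\mathbf Ax\|^2}\le(1-\delta)\,\mathbb E\|h_L\|^2.$$

Lemma A.4 gives $\mathbb E\|h_L\|^2=\mathbb E\|T_{0,L}\|_F^2=n+o(n)$. Both products are nondecreasing in each $p_\ell$, so Theorem 4.3 finishes the proof. ∎

*Proof of Corollary 4.5.* For unit gates, the factors are $1-\beta_\ell^2(1-\Phi(p))$ and $1-\beta_\ell^2(1-p)$. Since $\Phi$ is concave, the AM–GM inequality gives

$$\prod_\ell\Phi(p_\ell)\le\Phi\Bigl(\frac1L\sum_\ell p_\ell\Bigr)^L,$$

and the same holds with the identity in place of $\Phi$. So equal budgets are optimal in part 1.

If $\mathbb P(|Z|\le\tau)=q\to0$, then $\tau\sim q\sqrt{\pi/2}$ and $\psi_Z(q)\sim q\tau^2/3\sim\pi q^3/6$. Solving $(1-\psi_Z(q))^L=\delta$ and $(1-q)^L=\delta$ completes part 1. Parts 2 and 3 follow by taking logarithms of the products. ∎

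### A.6 Proof of Theorem 4.6

**Lower bound.** Lemmas A.1–A.5 use the law of $g$ only through its independence from the weights and the bounds on $\Lambda$, so they still apply. Argue along a subsequence as before. Carry out Step 1 of Section A.4 with $\hat h_0=g\,\mathbf 1\{\|g\|\le C\sqrt n\}$, where $C^2>\mathbb EX^2$. This gives a centre $v$, a regular vector $a$ and a known vector $\hat h_1$ with $h_1-\hat h_1\simeq W^\top a$.

Let $q=1-p$, and let $\lambda\ge0$ be a subgradient of $\bar\psi_X$ at $q$. By (1), every real $c$ satisfies

$$\mathbb E\rho_\lambda(X-c)=\max_{q'}\,[\lambda q'-\psi_{X-c}(q')]\le\max_{q'}\,[\lambda q'-\bar\psi_X(q')]=\lambda q-\bar\psi_X(q).$$

Given $W$, the centre $v$ has only $e^{o(n)}$ possible values. Hoeffding's inequality and a union bound give

$$\operatorname{av}_j\rho_\lambda(g_j-v_j)\le\lambda q-\bar\psi_X(q)+o_P(1).$$

Since at least $qn$ rows are unread, (9) yields $\sigma^2:=\|a\|^2/n\ge\bar\psi_X(q)-o_P(1)$. By (4), inequality (11) holds with $\sigma^2$ in place of $1-s_L$, for every cutoff. Letting that cutoff grow proves the lower bound.

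**Upper bound.** A convex minorant on an interval is the infimum over mixtures of two points. So there are $\theta,q_1,q_2\in[0,1]$ and real $c_1,c_2$ with $\theta q_1+(1-\theta)q_2=q$ and

$$\theta\,\psi_{X-c_1}(q_1)+(1-\theta)\,\psi_{X-c_2}(q_2)\le\bar\psi_X(q)+\varepsilon.\tag{13}$$

Let $v$ equal $c_1$ on the first $\lfloor\theta n\rfloor$ coordinates and $c_2$ on the rest. Store $W^\top v$, clipped to $[-n,n]^n$, to precision $1/n$. In block $m\in\{1,2\}$, read the fraction $1-q_m$ of rows with the largest $|g_j-c_m|$, rounding their number down. Output

$$y=W^\top v+W^\top P_S(g-v).$$

Up to negligible clipping and rounding, the error is $W^\top P_U(g-v)$. The vector $P_U(g-v)$ is independent of $W$, so the normalised mean squared error is $\frac1n\mathbb E\|P_U(g-v)\|^2+o(1)$. By the law of large numbers, it tends to the left side of (13). ∎
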